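# The price of communication in nonparametric personalized estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $m$ users observes its own mean in Gaussian noise. The means come from an unknown population on $\mathbb R^d$, about which we know only that $\mathbb E\exp((|\theta|/\sigma)^\alpha)\le2$, with $0<\alpha\le2$. We determine the minimax total regret, up to constant factors, at every communication budget. An entropy per user of order $\log\log m/(\log m)^{d/\alpha}$, which tends to zero, is necessary and sufficient to attain the order of the unconstrained regret. Fixed-length messages need $(d/2+d/\alpha)\log_2\log m-O(1)$ bits. Below the entropy threshold, and for $\alpha<2$, we find the exact asymptotic regret, whose constant is given by a Rényi entropy of order $1/2$. The schemes use one round, and the lower bounds hold for interactive protocols.**

## I. Introduction

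A hospital or a mobile device often has to estimate a quantity specific to itself from too little data. The hierarchical model of Ozkara et al. [2] explains how other users can help. Local parameters are drawn from a common population, and whatever the users learn together about that population improves each local estimate.

Zhou and Diggavi [1] asked how much communication this takes. Their criterion is the total regret against an oracle that knows the population. For a Gaussian population in $\mathbb R^d$, they showed that messages of entropy $\tilde\Theta(d)$ recover the order of the unconstrained regret.

A Gaussian population has no clusters or rare subgroups, and its oracle is linear. Here the population is arbitrary apart from a tail bound, and a different mechanism appears. Suppose that an observation near $x$ is reported with probability $r(x)$. The total regret turns out to be proportional to $\int dx/r(x)$: a sparse region holds few users, but each of them estimates poorly. The cost is proportional to $\int rf$, where $f$ is the density of an observation. The best choice is therefore $r\propto f^{-1/2}$, so typical users should mostly stay silent and atypical ones should speak.

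**Contributions:** Theorem III.1 gives the order of the minimax regret at every entropy budget. When communication is the bottleneck, it also gives the exact constant for $\alpha<2$. For $\alpha=2$ it gives the constant within a factor $(1+2/\sigma^2)^{1+d/2}$. Theorem IV.1 gives the order of the regret at every fixed message length.

**Organization:** Section II describes the model and earlier work. Sections III and IV treat entropy-limited and fixed-length messages. The longer proofs are in the Appendix.

## II. Problem Setting

User $i$ has a parameter $\theta_i\in\mathbb R^d$ and $n$ samples from $\mathcal N(\theta_i,\sigma_o^2I)$, where $\theta_1,\dots,\theta_m$ are i.i.d. from $G$. The sample average $X_i$ is sufficient, and we choose units so that $X_i\sim\mathcal N(\theta_i,I)$. Let $\varphi_v$ be the density of $\mathcal N(0,vI)$, and put $f_G=G*\varphi_1$ and $s_G=\nabla\log f_G$. By Tweedie's formula, the Bayes estimator is $X_i+s_G(X_i)$.

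Fix $d\ge1$, $\sigma>0$ and $0<\alpha\le2$, and let
$$\mathcal P=\Big\{G:\int\psi\,dG\le2\Big\},\qquad\psi(\theta)=\exp((|\theta|/\sigma)^\alpha).$$
Thus $\alpha=2$ gives sub-Gaussian populations and $\alpha=1$ sub-exponential ones.

Call a convex class $\mathcal G\subseteq\mathcal P$ *full* if there are $G^\circ\in\mathcal G$ and $c\in(0,1]$ such that $G^\circ+M$, once normalized, lies in $\mathcal G$ for every positive measure $M$ with $\int\psi\,dM\le c$. The class $\mathcal P$ is full. So is each contamination neighborhood $(1-\epsilon)G+\epsilon\mathcal P$ of a fixed $G\in\mathcal P$: take $G^\circ=(1-\epsilon/2)G+(\epsilon/2)\delta_0$ and $c=\epsilon/2$.

The users share randomness $U$ and write finitely many symbols from a countable alphabet on a public board. The board and $U$ determine who writes next and when to stop. A symbol may also depend on the writer's data and private randomness. Let $T$ be the transcript and $Z_i$ the list of symbols written by user $i$. We consider three budgets, each imposed for all $i$ and all $G\in\mathcal G$:

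- **(E)** $H_G(Z_i)\le B$.
- **(C)** $H_G(Z_i\mid U)\le B$.
- **(F)** $Z_i$ takes at most $2^b$ values.

The model of [1] is the one-round case of (E). Entropies are in nats.

### A. Performance metric

User $i$ outputs $\hat\theta_i=X_i+\hat s_i(X_i;T,U)$. By orthogonality, the total excess mean square error over the Bayes estimator is
$$\mathrm{TotReg}(\hat\theta_{1:m};G)=\sum_{i=1}^m\mathbb E_G|\hat s_i(X_i;T,U)-s_G(X_i)|^2.$$
Its minimax value is denoted $\mathrm{TotReg}(\mathcal G,B)$ under (E) or (C), and $\mathrm{TotReg}_F(\mathcal G,b)$ under (F).

Implicit constants may depend on $d,\alpha,\sigma$, the class and a fixed tolerance $\varepsilon$. Those in $O(\varepsilon)$ and $O(\sqrt\varepsilon)$ do not depend on $\varepsilon$. Throughout,
$$\gamma=1+\frac d2+\frac d\alpha .$$

### B. Related works

Without constraints, this is the empirical Bayes problem for normal means. For scalar sub-Gaussian populations, Jiang and Zhang [3] proved total regret $O(\log^5m)$, and Polyanskiy and Wu [4] proved $\Omega(\log^2m)$. Chen and Wu [5] settled the scalar compactly supported case. Liu [6] recently obtained the sharp order $(\log m)^\gamma$ for $\mathcal P$, which is the case $B=\infty$ below. Lemma III.3 shares with [6] the use of a pilot-weighted projection and a clipped ratio. It must also handle reports that are blurred and unevenly sampled.

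With constraints, [1] and [2] treat parametric populations. Rates of distributed nonparametric estimation over smoothness classes are known [7], [8]. They concern a central estimator under unweighted losses, which do not capture the tail effect studied here. Chen, Kairouz and Özgür [9] found a square-root allocation and the Rényi entropy of order $1/2$ in the order-wise $\ell_2$ risk for discrete distributions with fixed-length messages.

Our converse follows the Fisher information method of Barnes, Han and Özgür [10] and uses the van Trees argument [11]. The encoders are related to Poisson channel simulation [12], which is also used in [1], and to distributed simulation [13]. We know of no earlier characterization of nonparametric empirical Bayes regret under a communication constraint.

## III. Personalized estimation with entropy constraints

The budget enters through the fraction $\rho$ of users that can afford to report:
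$$\rho=\frac B{\log(e+1/B)}\ \text{ under (E)},\qquad\rho=\frac{2B}{d\log\log(e^e+mB)}\ \text{ under (C)}.$$
Put $N=m\rho$, $L=\log(e+N)$ and $\rho_*=(\log m)^{-d/\alpha}$. Define
$$c_d=\frac1{(2\pi)^d}\int_{|\omega|\le1}|\omega|^2d\omega,\qquad J(\mathcal G)=\sup_{G\in\mathcal G}\Big(\int\sqrt{f_G}\Big)^2 .$$
Thus $\log J(\mathcal G)$ is the supremum of the Rényi entropy of order $1/2$ of an observation.

**Theorem III.1.** *Under either (E) or (C):*

*(i) For all sufficiently large $m$, uniformly over $B>0$,*
$$\mathrm{TotReg}(\mathcal P,B)\asymp(\log m)^\gamma+\frac{mL^{1+d/2}}{1+N}.$$

*(ii) Let $\mathcal G$ be full, and let $N\to\infty$ and $\rho/\rho_*\to0$. If $\alpha<2$, then*
$$\mathrm{TotReg}(\mathcal G,B)=(1+o(1))\,c_d\,J(\mathcal G)\,\frac{L^{1+d/2}}\rho .\tag{1}$$
*If $\alpha=2$, the right side is an upper bound, and it is a lower bound after multiplication by $(1+2/\sigma^2)^{-1-d/2}$.*

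**Remark:** By (i), the unconstrained order is attained exactly when $B\gtrsim\log\log m/(\log m)^{d/\alpha}$. For scalar sub-Gaussian populations and $m^{-1/2}\le B\le1/2$, the regret under (E) has order
$$\log^2m+(\log m)^{3/2}\,\frac{\log(1/B)}B .$$

**Remark:** Part (ii) is also a local statement. As a contamination neighborhood shrinks to $G$, the constant $J$ tends to $(\int\sqrt{f_G})^2$. For $G=\mathcal N(\mu,vI)$ this equals $(8\pi(1+v))^{d/2}$.

### A. Estimation via Poisson sampling

In this subsection $\mathcal G\subseteq\mathcal P$ is convex, $N\to\infty$ and $\rho\le\rho_*$. Write $f=f_G$ and $s=s_G$. All estimates are uniform in $G\in\mathcal G$.

Let $u(x)=\exp(-a_0(1+|x|^2)^{\alpha/2})$ with $a_0>0$ small. Then, for every $G\in\mathcal P$,
$$e^{-|x|^2}\lesssim f(x)\lesssim u(x)^2,\qquad|s(x)|^2\le2\log(1/f(x)).\tag{2}$$
The density bounds follow from Markov's inequality for $\psi$. The score bound is Jensen's inequality applied to $\mathbb E[e^{|\theta-x|^2/2}\mid X=x]=(2\pi)^{-d/2}/f(x)$. In particular, $|s|\lesssim1+|x|$ and $|\nabla f|+f|s|^2\lesssim f^{3/4}\lesssim u$.

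*Sampling profile.* Fix a small $\varepsilon>0$. Let $\tilde f=f_{G}+\varepsilon u$ maximize $\int\sqrt{\tilde f}$ over $G$ in the weak closure of $\mathcal G$. A maximizer exists by tightness and dominated convergence. First-order optimality gives $\int f/\sqrt{\tilde f}\le\int\sqrt{\tilde f}$ throughout $\mathcal G$. Hence $r_0=(\sqrt{\tilde f}\int\sqrt{\tilde f})^{-1}$ satisfies
$$\int r_0f\le1,\qquad\int\frac1{r_0}\le J(\mathcal G)+O(\sqrt\varepsilon),\qquad r_0\asymp u^{-1/2},\qquad|\nabla\log r_0|\lesssim1+|x|.\tag{3}$$

*Blurring.* Identify $Q=[-P/2,P/2)^d$, where $P=C_0L^{1/\alpha}$, with a torus. Let $F$ be the periodization of $f$. Let $\xi$ have i.i.d. standard exponential coordinates. For $C_0$ large and any $0\le h\le L^{-1/2}$, (2) gives
$$\mathbb P(X+h\xi\notin Q)+\int_{Q^c}u+\sup_Q\big(|F-f|+|\nabla F-\nabla f|\big)\lesssim e^{-8L}.\tag{4}$$
Let $e_h$ be the density of $h\xi$ on the torus, so that $\Gamma=\max e_h\asymp h^{-d}$. Put $g=F*e_h$. The blur is undone by a differential operator:
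$$F=\mathcal Dg,\qquad\mathcal D=\prod_{j=1}^d(1+h\partial_j).$$

*Protocol.* Take
$$h=\frac1{\sqrt L\log L},\qquad\bar r=\min\{1,\rho L^{1+d/\alpha}\},\qquad r=\min\{\rho r_0,\bar r\}.$$
By (3), $r\gtrsim\rho$, and $r=\bar r$ outside a ball of radius $t=C(\log L)^{1/\alpha}$. Moreover, $\log r$ is $O(t)$-Lipschitz on the torus. Each user proceeds independently as follows.

- The common randomness supplies a Poisson process $Y_1,Y_2,\dots$ on $Q$ with intensity $\Gamma r$, numbered by increasing $|Y_k|$.
- The user accepts each $Y_k$ independently with probability $e_h(Y_k-X)/\Gamma$. It broadcasts the set $Z$ of accepted indices, which is usually empty.
- Every receiver recovers the set $\Xi$ of accepted points.

Given $X$, the set $\Xi$ is Poisson with intensity $r\,e_h(\cdot-X)$. Therefore, for bounded $\zeta$ and Borel $C\subseteq Q$,
$$\mathbb E\sum_{y\in\Xi}\zeta(y)=\int\zeta rg,\qquad\mathrm{Var}\sum_{y\in\Xi}\zeta(y)\le\int\zeta^2r(1+r)g,\qquad\mathbb P(\Xi\cap C\ne\emptyset)\ge\frac12\int_Crg.\tag{5}$$

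The next two lemmas are proved in Appendices A and B.

**Lemma III.2** (Cost)**.** *$H(Z)\le(1+o(1))\rho\log(1/\rho)$ and $H(Z\mid U)\le(1+o(1))\rho\frac d2\log L$.*

**Lemma III.3** (Estimation where sampling is densest)**.** *Let $L$ be any large number and $h\le1/(16\sqrt L)$. Suppose that $m-1\ge2$ i.i.d. point sets satisfy (5), where $r\le\bar r\le1$, $m\bar r\le e^{2L}$, and $\log r$ is $\sqrt L$-Lipschitz on the torus. Then they determine an estimator $\hat s$ such that, for all $G\in\mathcal P$,*
$$\mathbb E\int_{\mathbb R^d\setminus\{x\in Q:\,r(x)<\bar r\}}|\hat s-s|^2f\lesssim\frac{L^\gamma}{m\bar r}.$$

We pass from densities to scores by clipping. Given $\hat f$, let $\hat s$ be the projection of $\nabla\hat f/\hat f$ onto the ball of radius $A$, with $\hat s=0$ where $\hat f\le0$. Wherever $|s|\le A$, and for $\varepsilon\le1/2$,
$$f|\hat s-s|^2\le(1+O(\varepsilon))\frac{|\nabla\hat f-\nabla f|^2}f+\frac{CA^2}{\varepsilon^2}\frac{|\hat f-f|^2}f.\tag{6}$$
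Indeed, if $\hat f\ge(1-\varepsilon)f$, then $|\hat s-s|\le(|\nabla\hat f-\nabla f|+A|\hat f-f|)/\hat f$. Otherwise $|\hat s-s|\le2A\le2A|\hat f-f|/(\varepsilon f)$.

**Theorem III.4.** *Let $\mathcal G\subseteq\mathcal P$ be convex and $\varepsilon>0$. If $N$ is large and $\rho\le\rho_*$, a one-round protocol achieves*
$$\mathrm{TotReg}(\mathcal G,B)\le(c_dJ(\mathcal G)+\varepsilon)\frac{L^{1+d/2}}\rho+C_\varepsilon L^\gamma .$$

*Proof.* User $i$ builds $\hat s$ from the other users' reports, so its regret is $\mathbb E\int|\hat s-s|^2f$. For $|x|>t$ it uses Lemma III.3.

For $|x|\le t$, take a radial Gevrey cutoff $0\le\vartheta\le1$ that equals one on $|\omega|\le1+\varepsilon$ and vanishes on $|\omega|\ge1+2\varepsilon$. Choose it so that its inverse Fourier transform, and each derivative of that transform, is $O(e^{-c\sqrt{|x|}})$. Let $K_0$ have Fourier transform $\vartheta(\omega/\sqrt L)$, put $K=\mathcal DK_0$, and set
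$$\hat f(x)=\frac1{m-1}\sum_{l\ne i}\sum_{y\in\Xi_l}\frac{K(x-y)}{r(y)}.$$
Clip the ratio at $A=Ct\ge\sup_{|x|\le t}|s|$.

By (4), $\mathbb E\hat f=K_0*f+O(e^{-7L})$, and likewise for the gradient. The Fourier transform of $f$ is bounded by $e^{-|\omega|^2/2}$, so both squared biases are $O(e^{-(1+\varepsilon)L})$. Since $f\gtrsim e^{-t^2}$ on the ball, they contribute $o(1/N)$ to the integral of (6).

By (5), the total variance of $\nabla\hat f(x)$ is at most
$$\frac1{m-1}\int_Q|\nabla K(x-y)|^2\Big(1+\frac1{r(y)}\Big)g(y)\,dy.$$
The range $|y-x|>L^{-1/4}$ contributes $O(e^{-cL^{1/8}}/N)$, which is $o(1/N)$ even after dividing by $f$ and integrating over the ball. On the remaining range, $r(y)=(1+o(1))r(x)$ and $g(y)\le(1+o(1))f(x)$. The latter follows from $g(y)=\mathbb EF(y-h\xi)$ by splitting at $|\xi|=L^{1/4}$ and using (2) and (4). The same bounds hold for $\hat f$, with $K$ in place of $\nabla K$.

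Since $h\sqrt L\to0$, Plancherel's theorem gives $\|\nabla K\|_2^2\le(1+O(\varepsilon))c_dL^{1+d/2}$ and $A^2\|K\|_2^2=o(L^{1+d/2})$. By (3),
$$\int_{|x|\le t}\Big(1+\frac1r\Big)\le\frac{J(\mathcal G)+O(\sqrt\varepsilon)}\rho+O\Big(\frac{t^d}{\bar r}\Big).$$
Summing over the two regions and the users, the total regret is at most
$$\big(c_dJ(\mathcal G)+O(\sqrt\varepsilon)\big)\frac{L^{1+d/2}}\rho+O\Big(\frac{L^\gamma}{\bar r}\Big),\qquad\text{where }\frac{L^\gamma}{\bar r}\le L^\gamma+\frac{L^{d/2}}\rho .$$
By Lemma III.2, the cost is at most $(1+o(1))B$ under either budget. Running the scheme with $(1-\varepsilon)\rho$ therefore meets the budget. Renaming $\varepsilon$ finishes the proof. □

### B. Lower bound on the regret

**Theorem III.5.** *Let $\mathcal G$ be full, $N\to\infty$ and $\rho\le\rho_*$. Put $\eta=1$ if $\alpha<2$, and $\eta=\sigma^2/(2+\sigma^2)$ if $\alpha=2$. Then*
$$\mathrm{TotReg}(\mathcal G,B)\ge(1-o(1))\,c_dJ(\mathcal G)\frac{(\eta L)^{1+d/2}}\rho .$$

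The proof is in Appendices C–E. It perturbs the population at all frequencies up to about $\sqrt{\eta L}$. It then shows that a message within the budget is worth at most $(1+o(1))\rho$ observations, wherever in space the protocol chooses to collect them.

*Proof of Theorem III.1.* Part (ii) follows from Theorems III.4 and III.5, because $L^\gamma=o(L^{1+d/2}/\rho)$.

For (i), the regret is always $\gtrsim(\log m)^\gamma$ (see [6], or Appendix F). Together with the two theorems, this proves (i) when $\rho\le\rho_*$ and $N$ exceeds a large constant $N_0$. If $\rho>\rho_*$, the claimed rate is $(\log m)^\gamma$, and it is achieved by decreasing $B$ until $\rho=\rho_*$. If $N\le N_0$, the claimed rate is $m$. The estimator $X_i$ has total regret at most $md$, and increasing $B$ until $N=N_0$ gives the lower bound. □

## IV. Personalized estimation with fixed-length messages

A fixed-length code cannot spend extra bits on rare observations, and the trade-off changes.

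**Theorem IV.1.** *For all sufficiently large $m$, uniformly over integers $b\ge1$,*
$$\mathrm{TotReg}_F(\mathcal P,b)\asymp(\log m)^\gamma\max\Big\{1,\frac{(\log m)^{\gamma-1}}{2^b}\Big\}.$$

*Proof.* The lower bound is in Appendix F. For the upper bound, take $L=\log m$ and $h=1/(16\sqrt L)$, and use the torus of Section III-A. Give each user $2^b-1$ independent uniform candidates, accepted by the same rule as before. The user sends the first accepted index, or zero if there is none.

Whatever $X$ is, each candidate is accepted with probability $1/(\Gamma P^d)\asymp L^{1-\gamma}$. A point is therefore reported with a fixed probability $r\asymp\min\{1,2^bL^{1-\gamma}\}$, and it has density $g$. Thus (5) holds with $r\equiv\bar r$, and Lemma III.3 gives total regret $O(L^\gamma/r)$. □

**Remark:** For scalar sub-Gaussian populations, one-bit messages give regret of order $\log^3m$. Messages with vanishing entropy already give the optimal $\log^2m$.

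## V. Conclusion

For nonparametric populations in fixed dimension, we determined the order of the regret at every entropy budget and every message length. For $\alpha<2$, when entropy is the bottleneck, the regret is given by (1), and interaction does not improve even its constant. The exact constant remains open for $\alpha=2$, at and above the entropy threshold, and for fixed-length messages.

## Appendix

### A. Proof of Lemma III.2

The mean number of reports is $p=\int rg=\mathbb E\,r(X+h\xi)$, with $r$ extended periodically. Since $\log r$ is $O(t)$-Lipschitz and $th\to0$, (3) and (4) give $p\le(1+o(1))\rho$.

On $Q$ we have $F\lesssim u$ by (2). The restriction of $\log u$ to $Q$ is $O(\sqrt L)$-Lipschitz on the torus, so $g\lesssim u$ as well. Also $r\lesssim\rho u^{-1/2}$.

A Bernoulli($q$) variable has entropy at most $q\log(e/q)$. Given $U$, index $k$ is accepted with probability $g(Y_k)/\Gamma$. Subadditivity of entropy gives
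$$H(Z\mid U)\le\int rg\log\frac{e\Gamma}g\le p\log\Gamma+O(\rho),$$
and $\log\Gamma\sim\frac d2\log L$.

Next let $p_k=\mathbb P(k\in Z)$, so that $\sum_kp_k=p$. Subadditivity and Gibbs' inequality with weights $1/(2k^2)$ give
$$H(Z)\le\sum_kp_k\log\frac e{p_k}\le p\log\frac ep+\sum_kp_k\log(2k^2).$$
Since $\rho\le\rho_*\le L^{-d/2}$, we have $\Gamma\rho\lesssim(\log L)^d$. By Mecke's formula and Jensen's inequality,
$$\sum_kp_k\log k\le\int r(y)g(y)\log\Big(1+\Gamma\int_{|y'|\le|y|}r\Big)dy\lesssim\rho\log\log L .$$
This is $o(\rho\log(1/\rho))$. □

### B. Proof of Lemma III.3

Put $A=8\sqrt L$. Where $|s|>A$, (2) gives $f\le e^{-32L}$, and hence
$$|\nabla f|+f|s|^2\lesssim e^{-8L}u.\tag{7}$$
Thus $|\nabla F|\le AF+O(e^{-8L})$, and the same holds for $g$ by convolution. Since $hA\le1/2$, it follows that $g\lesssim F+e^{-7L}$.

*Step 1: a pilot weight.* Split the point sets into two groups of size $M=\lfloor(m-1)/2\rfloor$. Partition the torus into $D\asymp L^{\gamma-1}$ cubes $c$ of side $\ell\asymp L^{-1/2}$. Put $\mu=M\ell^drg$. Then $\log(1+\mu)$ is $9\sqrt L$-Lipschitz.

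Let $n_c$ count the sets of the first group that meet $c$. It is binomial, and $1+\mathbb En_c\asymp1+\mu$ on $c$ by (5). Define
$$W(x)=\sum_c(1+n_c)e^{-10\sqrt L\,\mathrm{dist}(x,c)},\qquad w=\frac W{M^2r^2\ell^d},\qquad R_c=\sup_c\frac\mu W.$$
Then $\log w$ is $O(\sqrt L)$-Lipschitz and $w\ge e^{-4L}$. Each set contributes an independent, bounded, nonnegative amount to $W(x)$. Also, a binomial variable satisfies $\mathbb E(1+n_c)^{-2}\le2/(\mathbb En_c)^2$. Consequently
$$\mathbb EW+\mathrm{Var}\,W\lesssim1+\mu,\qquad\mathbb ER_c^2\lesssim1.\tag{8}$$

*Step 2: differentiation in the weighted space.* Let $V$ be the space of real trigonometric polynomials on the torus with frequencies $|\omega|\le A$. Its dimension has order $D$. Give it the inner product $\langle p,p'\rangle=\int pp'/w$, and let $\|\cdot\|_q$ denote Schatten norms. We claim that, for every fixed even $q$,
$$\|\partial_j\|_q\lesssim\sqrt L\,D^{1/q}.\tag{9}$$
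The proof is a version of the even-power argument for Matsaev's theorem [14]. Complexify $V$ and write $\partial_j=H_1+iH_2$ with $H_1,H_2$ Hermitian. Integration by parts gives $2\langle H_1p,p\rangle=\int|p|^2(\partial_j\log w)/w$, so $\|H_1\|_{\rm op}\lesssim\sqrt L$. The eigenvalues of $\partial_j$ are the numbers $i\omega_j$, so $|\mathrm{tr}\,\partial_j^q|\lesssim DA^q$. Expanding this trace and using Hölder's inequality,
$$\|H_2\|_q^q\le CDA^q+\sum_{k=1}^q\binom qk\|H_1\|_q^k\|H_2\|_q^{q-k}.$$
This proves (9). By Hölder's inequality again, a polynomial of bounded degree and coefficients in the operators $L^{-1/2}\partial_j$ and their adjoints has $\|\cdot\|_4\lesssim D^{1/4}$.

*Step 3: the density estimate.* Using the second group, define $\hat g\in V$ by
$$\langle\hat g,p\rangle=\frac1M\sum_l\sum_{y\in\Xi_l}\frac{p(y)}{r(y)w(y)}\qquad(p\in V).$$
Put $\hat f=\mathcal D\hat g$. Given $W$, the mean of $\hat g$ is the orthogonal projection $\Pi g$ of $g$ onto $V$.

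Let $\mathcal S$ be $\mathcal D$ or $L^{-1/2}\partial_j\mathcal D$, and let $(v_k)$ be an orthonormal basis of $V$. Since $g/(Mr)=w\mu/W$, (5) gives
$$\mathbb E\big[\|\mathcal S(\hat g-\Pi g)\|^2\mid W\big]\le2\sum_cR_ca_c,\qquad a_c=\ell^d\sup_c\frac{\sum_k(\mathcal S^*v_k)^2}w.$$
Let $y_c$ attain this supremum on the closure of $c$, and define $\mathcal E:V\to\mathbb R^D$ by $(\mathcal Ep)_c=\ell^{d/2}p(y_c)/\sqrt{w(y_c)}$. The $a_c$ are the diagonal entries of $(\mathcal E\mathcal S^*)(\mathcal E\mathcal S^*)^*$.

The weight $w$ varies by a bounded factor on each cube. The one-dimensional Sobolev inequality, applied in each coordinate, therefore gives
$$|\mathcal Ep|^2\lesssim\sum_{\iota\in\{0,1\}^d}\|\ell^{|\iota|}\partial^\iota p\|^2 .$$
The Hilbert–Schmidt norm is monotone on positive matrices, so Step 2 yields
$$\Big(\sum_ca_c^2\Big)^{1/2}\le\|\mathcal E\mathcal S^*\|_4^2\lesssim\sum_\iota\|\ell^{|\iota|}\partial^\iota\mathcal S^*\|_4^2\lesssim\sqrt D.$$
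By (8) and Cauchy–Schwarz, $\mathbb E\sum_cR_ca_c\lesssim D$.

For the bias, let $g_V\in V$ be the Fourier truncation of $g$. The Fourier coefficients of $F$ and $g$ have modulus at most $P^{-d}e^{-|\omega|^2/2}$. With (4), this shows that $g-g_V$, $f-\mathcal Dg_V$ and $\nabla(f-\mathcal Dg_V)$ are $O(e^{-8L})$ on $Q$. Since $w\ge e^{-4L}$, their weighted norms are $O(e^{-5L})$. Also $\|\mathcal S(\Pi g-g_V)\|\le\|\mathcal S\|_4\|g-g_V\|\lesssim1$. We conclude that
$$\mathbb E\int_Q\frac\Delta w\lesssim LD,\qquad\Delta=|\nabla\hat f-\nabla f|^2+L|\hat f-f|^2.\tag{10}$$

*Step 4: the score.* Let $\hat s$ be the ratio clipped at $A$ on $Q$, and zero elsewhere. By (4) and (7), the sets $Q^c$ and $\{|s|>A\}$ contribute $O(e^{-8L})$ to the risk.

Consider any other point with $r=\bar r$, and put $\tau=1/(M\bar r\ell^d)\ge e^{-2L}$. If $f\le\tau$, then $f|\hat s-s|^2\le4A^2\tau$.

If $f>\tau$, then $1+\mu\lesssim f/\tau$. By (8) and Chebyshev's inequality, $\mathbb P(W>Cf/\tau)\lesssim\tau/f$, so this event contributes $O(L\tau)$ to the expected loss. Off this event $w\lesssim f/(M\bar r)$, and (6) gives $f|\hat s-s|^2\lesssim\Delta/(wM\bar r)$.

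Integrating and using (10), the risk is $O(L\tau P^d+LD/(M\bar r))=O(L^\gamma/(m\bar r))$. □

### C. Information carried by one user

Write $\mathcal O=(T,U)$. The probability of a transcript, given the data and $U$, factors as $\prod_iq_i(T,X_i,U)$. Hence, given $\mathcal O$, the $X_i$ are independent with densities $f_G\lambda_i^G$, where
$$\lambda_i^G(x)=\frac{q_i(T,x,U)}{\int q_i(T,\cdot,U)f_G}.$$

**Lemma A.1.** *Fix $G\in\mathcal G$. Let $\Phi$ take values in a Hilbert space, with $\mathbb E\langle\Phi(X),z\rangle^2\le\kappa$ for all unit vectors $z$. Put*
$$\mathcal I_i=\mathbb E\big\|\mathbb E[\Phi(X_i)\mid\mathcal O]-\mathbb E\Phi(X_i)\big\|^2 .$$
*Under (F), $\mathbb E\int(\lambda_i^G-1)^2f_G\le2^b$ and $\mathcal I_i\le2^b\kappa$. If also $\|\Phi\|^2\le\Theta$ everywhere, then*
$$\mathcal I_i\le\big((\sqrt\Theta+\sqrt\kappa)^2+\kappa\big)\frac B{\log(1/B)}\quad\text{under (E), for }B<1,$$
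$$\mathcal I_i\le B\Big(\sqrt{2R\kappa}+\sqrt{\frac\Theta{\log R-1}}\Big)^2\quad\text{under (C), for every }R>e.$$

The bound under (F) is essentially that of [10].

*Proof.* Let $U'$ consist of $U$ and the other users' data and private randomness. It is independent of $X_i$, and $\mathcal O$ is a function of $(Z_i,U')$. By Jensen's inequality we may condition on $(Z_i,U')$ instead of $\mathcal O$. Let $\lambda(x)=\mathbb P(Z_i\mid x,U')/\mathbb P(Z_i\mid U')$ and $f=f_G$. The vector to be bounded is $\int\Phi(\lambda-1)f$.

(F) Since $\mathbb P(z\mid x,U')\le1$, each of the $2^b$ values contributes at most one to $\mathbb E\int\lambda^2f$. Cauchy–Schwarz gives $\|\int\Phi(\lambda-1)f\|^2\le\kappa\int(\lambda-1)^2f$.

(E) Let $z_0$ be the most likely value of $Z_i$, and let $p=\mathbb P(Z_i\ne z_0)$. Then $B\ge-\log(1-p)\ge p$, and so $B\ge p\log(1/p)\ge p\log(1/B)$. Since $\|\mathbb E\Phi\|^2\le\kappa$, the values other than $z_0$ contribute at most $p(\sqrt\Theta+\sqrt\kappa)^2$. With $p'=\mathbb P(Z_i\ne z_0\mid U')$, Cauchy–Schwarz gives
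$$\big\|\mathbb E[(\Phi-\mathbb E\Phi)1_{\{Z_i=z_0\}}\mid U']\big\|^2\le\kappa p'(1-p').$$
Dividing by $1-p'$ and averaging, the value $z_0$ contributes at most $\kappa p$.

(C) Let $\phi(\lambda)=\lambda\log\lambda-\lambda+1$ and $\mathsf K=\int\phi(\lambda)f$. Then
$$I(X_i;\mathcal O)\le\mathbb E\mathsf K=I(X_i;Z_i\mid U')\le H(Z_i\mid U)\le B.\tag{11}$$
On $\{\lambda\le R\}$ we have $(\lambda-1)^2\le2R\phi(\lambda)$, so this set contributes a vector of norm at most $\sqrt{2R\kappa\mathsf K}$. Also $\int_{\lambda>R}(\lambda-1)f\le\min\{1,\mathsf K/(\log R-1)\}$, so the rest has norm at most $\sqrt{\Theta\mathsf K/(\log R-1)}$. Add, square and take expectations. □

### D. A weighted van Trees inequality

Symbols such as $P$ and $Q$ are chosen afresh here, and $o(1)$ refers to $L\to\infty$.

Let $G_0$ be a probability measure with $G_0\ge G_*=\nu*\mathcal N(0,vI)$, where $\nu$ is a nonzero finite measure. Assume that $G_0+G'$, once normalized, lies in $\mathcal G$ for every signed measure with $|G'|\le G_*/2$. Put
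$$f_0=f_{G_0},\qquad f_*=G_**\varphi_1,\qquad\beta=f_*/f_0\le1,\qquad\eta_v=\frac v{1+v}.$$
For a period $P$ and a cutoff $\Omega$, let $\Lambda=\{\omega\in\frac{2\pi}P\mathbb Z^d:0<|\omega|\le\Omega\}$, and define
$$S=\sum_\Lambda|\omega|^2,\qquad k_x(y)=\sum_\Lambda\omega\sin(\omega\cdot(y-x)).$$
Then $S\sim c_dP^d\Omega^{d+2}$ as $P\Omega\to\infty$.

The functions $(\cos+\sin)(\omega\cdot y)$, $\omega\in\Lambda$, are orthonormal for the uniform law on the torus. Let $t_a$ be their linear combination with coefficients
$$|a_\omega|\le\delta:=\frac{e^{-\Omega^2/(2\eta_v)}}{2L|\Lambda|}.$$
Completing the square gives
$$\int\varphi_1(y-\theta)\varphi_v(\theta)e^{i\omega\cdot\theta/\eta_v}d\theta=e^{-|\omega|^2/(2\eta_v)}\varphi_{1+v}(y)e^{i\omega\cdot y}.$$
Translating, correcting the phase and integrating against $\nu$ shows that $f_*t_a=G'*\varphi_1$ for some $|G'|\le G_*/L$. Hence there is $G_a\in\mathcal G$ whose marginal is $f_a\propto f_0+f_*t_a$. Let $s_a$ be its score, and let $\beta_a=f_*/(f_0+f_*t_a)$. Uniformly, $f_a=(1+o(1))f_0$ and $\beta_a=(1+o(1))\beta$.

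Draw the $a_\omega$ independently from the density $\delta^{-1}\cos^2(\pi a/2\delta)$ on $[-\delta,\delta]$, whose Fisher information is $\pi^2/\delta^2$. Expectations below include this draw.

Let $\chi\ge0$ be bounded and supported in a cube $Q$ of side $P$. Define $\Phi_a(y)\in L^2(Q;\mathbb R^d)$ by
$$\Phi_a(y)(x)=\beta_a(y)\frac{\chi(x)}{\beta(x)}k_x(y).$$
Let $\mathcal I_i(a)$ be the quantity in Lemma A.1 for $G_a$ and $\Phi_a$.

**Lemma A.2.** *Let $\mathcal O$ be any observation generated from the data, given which the $X_i$ remain independent. For any estimator $\bar s(x;\mathcal O)$ and any weight $\zeta(x;\mathcal O)\in[0,1]$,*
$$\mathbb E\int\zeta|\bar s-s_a|^2f_0\ge(1-o(1))\frac{S^2\big(\int\chi\sqrt{f_0}\,\mathbb E\zeta\big)^2}{\sum_i\mathbb E\mathcal I_i(a)+\pi^2S\delta^{-2}\int\chi^2/\beta^2}.\tag{12}$$

*Proof.* Fix $x$ and a coordinate $j$. Differentiate in $a$ along the coefficient vector of $k_{x,j}$, which has squared length $S_j=\sum_\Lambda\omega_j^2$. The derivative of $\log f_a$ is $\beta_ak_{x,j}$ minus its mean. Since $k_x(x)=0$, the derivative of $s_{a,j}(x)$ is $\beta_a(x)S_j$.

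Let $V_{x,j}$ be the derivative of the log joint density of $(a,\mathcal O)$. Integration by parts in $a$, with $\mathcal O$ fixed, gives
$$\mathbb E\big[\zeta(x)(\bar s_j-s_{a,j})(x)V_{x,j}\big]=S_j\,\mathbb E[\zeta(x)\beta_a(x)].\tag{13}$$
Now $V_{x,j}$ is the prior score plus the sum over $i$ of the centered variables $\mathbb E_a[\beta_a(X_i)k_{x,j}(X_i)\mid\mathcal O]$. These variables have mean zero given $a$, and they are orthogonal by conditional independence. Hence $\int(\chi/\beta)^2\sum_j\mathbb EV_{x,j}^2\,dx$ equals the denominator in (12). Multiply (13) by $\chi\sqrt{f_0}/\beta$, sum over $j$, integrate over $x$, and apply Cauchy–Schwarz. □

The weight accounts for the dependence between a user's own observation and the transcript. Put
$$\lambda_i=\lambda_i^{G_0},\qquad\bar\lambda=\frac1m\sum_i\lambda_i,\qquad\bar s=\frac{\sum_i\lambda_i\hat s_i}{\sum_i\lambda_i},\qquad\zeta=\min\{1,\bar\lambda\},$$
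with $\bar s=0$ where $\bar\lambda=0$. Since $\lambda_i^{G_a}=(1+o(1))\lambda_i$ uniformly, convexity gives
$$\mathbb E\,\mathrm{TotReg}(\hat\theta_{1:m};G_a)=\mathbb E\int\sum_i\lambda_i^{G_a}|\hat s_i-s_a|^2f_a\ge(1-o(1))\,m\,\mathbb E\int\zeta|\bar s-s_a|^2f_0.\tag{14}$$

We also need two moment bounds. Let
$$C_\chi=\|\chi/\beta\|_\infty^2\,\sup_y\sum_{z\in\mathbb Z^d}(f_*\beta)(y+Pz).$$
The integral operator with kernel $k_x(y)$ on $L^2(Q)$ has norm at most $P^d\Omega$ and squared Hilbert–Schmidt norm $P^{2d}S$. Since $f_a\beta_a^2\lesssim f_*\beta$, we may take
$$\kappa\lesssim C_\chi P^{2d}\Omega^2,\qquad\text{and}\qquad\mathbb E_a\|\Phi_a(X)\|^2\lesssim C_\chi P^{2d}S.\tag{15}$$

### E. Proof of Theorem III.5

Fix $\varepsilon>0$, $G_1\in\mathcal G$, and $v<v'$ such that $\mathcal N(0,v'I)$ integrates $\psi$. Let $M=c'(\mathcal N(0,vI)+\mathcal N(0,v'I))$, with $c'>0$ so small that $2\int\psi\,dM\le c$, where $c$ is the constant in the definition of a full class. Take
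$$G_0\propto(1-\varepsilon)G_1+\varepsilon(G^\circ+M),$$
and let $G_*$ be its displayed $\mathcal N(0,vI)$ component. Fullness gives the assumption of Appendix D. Moreover, $f_0\ge\frac{1-\varepsilon}{1+\varepsilon}f_{G_1}$, and $\beta\to0$ at infinity because $v'>v$.

Choose a continuous, compactly supported $0\le\chi\le1$ with $\int\chi\sqrt{f_0}\ge(1-\varepsilon)\int\sqrt{f_0}$. Fix a centered cube $Q$ whose interior contains the support of $\chi$, and outside which $\beta\,\|\chi/\beta\|_\infty\le1$. Let $w$ be the periodic extension of $(\chi/\beta)^2$. It is continuous, and $\beta^2w\le1$ on all of $\mathbb R^d$. Put $\Omega^2=(1-\varepsilon)\eta_vL$, so that $\delta^{-2}=o(N)$.

The function $|k_0|^2/(P^dS)$ is a probability density on the torus. Its Fourier transform at any fixed lattice frequency $\omega'$ is
$$\frac1S\sum_{\omega:\ \omega,\,\omega+\omega'\in\Lambda}\omega\cdot(\omega+\omega')\longrightarrow1.$$
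It is therefore an approximate identity. Uniformly in $y$ and $a$,
$$\|\Phi_a(y)\|^2=\beta_a(y)^2P^dS\,(w(y)+o(1))\le(1+o(1))P^dS=:\Theta.$$
Here $\Theta\asymp\Omega^{d+2}$, whereas $\kappa=O(\Omega^2)$ by (15). Also $B\to0$, because $\rho\le\rho_*$. Apply Lemma A.1, with $R=\Omega^d/\log^2\Omega$ in case (C). Under either budget,
$$\mathcal I_i(a)\le(1+o(1))\,\rho P^dS.$$

By (11), which holds under both budgets, and Pinsker's inequality, $\mathbb E\int|\lambda_i^{G_a}-1|f_a\le\sqrt{2B}\to0$. Thus $\int f_0\,\mathbb E(1-\zeta)\to0$, and so $\int\chi\sqrt{f_0}\,\mathbb E\zeta\to\int\chi\sqrt{f_0}$. Now (12) and (14) give
$$\mathrm{TotReg}(\mathcal G,B)\ge(1-o(1))\frac S{\rho P^d}\Big(\int\chi\sqrt{f_0}\Big)^2\ge(1-O(\varepsilon)-o(1))\frac{c_d(\eta_vL)^{1+d/2}}\rho\Big(\int\sqrt{f_{G_1}}\Big)^2 .$$
Finally, let $\varepsilon\to0$ and take the supremum over $G_1$. Let $v\to\infty$ if $\alpha<2$, and $v\uparrow\sigma^2/2$ if $\alpha=2$. □

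### F. Lower bound in Theorem IV.1

Put $L=\log m$ and $P=c_1L^{1/\alpha}$, with $c_1$ small. Choose $v$ so small that $\mathcal N(0,vI)$ has $\psi$-moment at most $3/2$ and integrates $\psi(2\,\cdot)$. Let
$$G_0\propto\mathcal N(0,vI)+\nu*\mathcal N(0,vI),$$
with $G_*$ the second component after normalization. We choose $Q$ and a measure $\nu$ on $Q$ so that
$$f_*\beta\gtrsim m^{-1/2}\ \text{ on }Q,\qquad\sum_{z\in\mathbb Z^d}(f_*\beta)(\cdot+Pz)\lesssim m^{-1/2}.\tag{16}$$

- If $\alpha<2$, take $Q=[P,2P)^d$ and let $\nu$ have density $m^{-1/2}$ on $Q$. The periodization of $f_*$ has order $m^{-1/2}$. On $Q$ we have $f_*\gtrsim m^{-1/2}\gg\varphi_{1+v}$, since $P^2\gg L$. Thus $\beta\asymp1$ on $Q$, and (16) follows.

- If $\alpha=2$, center $Q$ at the origin and let $\nu$ have density $m^{-1/4}\varphi_{1+v}$ on $Q$. Then $f_*\asymp m^{-1/4}\varphi_{2+2v}\,p$, where $p(y)=\mathbb P(\mathcal N(y/2,\frac{1+v}2I)\in Q)$. Hence $f_*\beta\lesssim f_*^2/\varphi_{1+v}\asymp m^{-1/2}p^2$, and the periodization of $p$ equals $2^d$. On $Q$ we have $p\asymp1$ and, for small $c_1$, $f_*\lesssim\varphi_{1+v}$. This gives (16).

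For small $c_1$ we also have $\psi(2\,\cdot)\le m^{1/8}$ on $Q$. Since $\psi(x+y)\le\psi(2x)\psi(2y)$, it follows that $\int\psi\,dG_*\to0$. So the assumption of Appendix D holds with $\mathcal G=\mathcal P$.

Take $\chi=1_Q/\sqrt{f_0}$ and $\Omega^2=\eta_vL/4$. Then $S\asymp L^\gamma$ and $\int\chi\sqrt{f_0}=P^d$. Since $(\chi/\beta)^2=1/(f_*\beta)$ on $Q$, (16) gives $C_\chi\lesssim1$. The last term in the denominator of (12) is at most $m^{3/4+o(1)}$.

*The unconstrained term.* Give user $i$ all the other observations and all the randomness, so that it can simulate any protocol. Apply Lemma A.2 with this extra information as $\mathcal O$ and with $\zeta=1$. This $\mathcal O$ is independent of $X_i$ given $a$, and (15) gives $\mathcal I_l(a)\lesssim P^{2d}S$ for every $l$. Each user's regret, averaged over $a$, is therefore $\gtrsim S/m$. The total is $\gtrsim L^\gamma$ under any budget.

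*The constrained term.* It remains to treat $2^b\le L^{\gamma-1}$, with $\mathcal O=(T,U)$. For $i\ne l$, the factorization in Appendix C shows that $\mathbb E_a[\lambda_i^{G_a}(x)\lambda_l^{G_a}(x)\mid U]$ is a sum of probabilities of distinct transcripts given $X_i=X_l=x$. It is therefore at most one. Also $\mathbb E_a\lambda_i^{G_a}(x)=1$ for almost every $x$. The cross terms in the following square are thus nonpositive, and Lemma A.1 gives
$$\mathbb E\int\Big(\frac1m\sum_i\lambda_i^{G_a}-1\Big)^2f_a\le\frac{2^b}m.$$
On $Q$ we have $f_0\ge f_*\beta\gtrsim m^{-1/2}$, so $\int_Q\mathbb E\zeta=(1-o(1))P^d$. By Lemma A.1 and (15), $\mathcal I_i(a)\lesssim2^bP^{2d}\Omega^2$. Substituting in (12) and (14),
$$\mathrm{TotReg}_F(\mathcal P,b)\gtrsim\frac{S^2}{2^b\Omega^2}\asymp\frac{L^{2\gamma-1}}{2^b}.\qquad\square$$
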